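# Gibbs–Markov Equivalence over Rough Gaussian Fields

Claude

*Autonomous unpublished manuscript*

We study random fields on a continuous domain that have a density with respect to a Gaussian field, and ask what form the Markov property forces on the density. For the Gaussian field with covariance $(1-\Delta)^{-s}$ on the $d$-dimensional torus, $0<s<d/2$, we obtain a complete answer. A nonzero measurable weight satisfies the Markov conditions if and only if it is the exponential of a local Wick polynomial of degree less than $d/(d-2s)$. No positivity, integrability, continuity, or symmetry is assumed. It follows that for $d\ge3$ every Markov field on the torus that is absolutely continuous with respect to the free field is Gaussian. So is every limit of models with arbitrary interactions of vanishing range, provided their relative entropy with respect to the free field stays bounded. We prove a local version on $\mathbb R^d$, and close with the cases that remain open.

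## 1. PRELIMINARIES

On a finite graph, the Markov property is a family of identities

$$P(\alpha\sigma\beta)P(\alpha'\sigma\beta')=P(\alpha\sigma\beta')P(\alpha'\sigma\beta),$$

where $\sigma$ is a state on a set separating the domains of $\alpha$ and $\beta$. The positive solutions are the Gibbs distributions [1]. Moussouris [2] showed that this equivalence fails when some states are forbidden. He ended by asking whether a potential obeying the Markov identities on a continuous domain can still be resolved into elementary terms. A continuum of sites carries no uniform measure, so for random fields the question has to be posed relative to a reference measure. We answer it for a family of Gaussian references that includes the free field in three or more dimensions.

Until the end of Section 3 the set of sites $Z$ is the torus $\mathbb R^d/\mathbb Z^d$, unless otherwise stated. A *state* $\omega$ is a real distribution on $Z$. For open $U$, let $\mathcal F(U)$ be the $\sigma$-field generated by the pairings $\langle\omega,\psi\rangle$ with test functions $\psi\in C_c^\infty(U)$. Fix

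$$0<s<d/2,\qquad \theta=d-2s .$$

The reference measure $\mu$ is the centered Gaussian measure with covariance $(1-\Delta)^{-s}$. It is *rough* in the sense that its covariance diverges like $|x-y|^{-\theta}$. The case $s=1$ is the *free field*. The Cameron–Martin space $H$ of $\mu$ is the Sobolev space $H^s$. We write

$$D_hF(\omega)=F(\omega+h)-F(\omega).$$

We use three standard facts about Gaussian measures [3, 4].

**(G1)** Translation by $h\in H$ preserves null sets and convergence in probability. For measurable $F$, the map $h\mapsto F(\cdot+h)$ is continuous in probability.

**(G2)** If $D_hF=0$ a.e. for every $h$ in a dense subspace of $H$, then $F$ is a.e. constant.

**(G3)** The $m$th Wiener chaos consists of the variables $\langle\varphi_m,{:}\omega^{\otimes m}{:}\rangle$, where $\varphi_m$ is a symmetric Hilbert–Schmidt $m$-linear form on $H$. When $\omega$ is replaced by $\omega+h$, such a variable has mean $\varphi_m(h,\dots,h)$.

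A *weight* is a measurable function $\rho$ from states to $[0,\infty)$. It may vanish, so constraints are allowed. Its *potential* is $\Phi=-\log\rho$. We call $\rho$ *Markovian* if, for all test functions $a,b$ with disjoint supports,

$$\rho(\omega+a+b)\,\rho(\omega)=\rho(\omega+a)\,\rho(\omega+b)\qquad\mu\text{-a.e.}\tag{M}$$

A probability measure on states is a *Markov field* if $\mathcal F(U)$ and $\mathcal F(V)$ are conditionally independent given $\mathcal F(U\cap V)$ whenever the open sets $U,V$ cover $Z$. Thus only separators of positive thickness are used (cf. [5]). Section 3 connects the two definitions.

When sites interact only by contact, a set of mutually interacting sites is a single point. We therefore call a potential *Gibbsian* if

$$\Phi(\omega)=c+\sum_{1\le m<d/\theta}\langle\varphi_m,{:}\omega^{\otimes m}{:}\rangle,\tag{1}$$

where each $\varphi_m$, viewed as a distribution on $Z^m$, is supported on the diagonal $x_1=\dots=x_m$. Then $e^{-\Phi}$ is a *Gibbs weight*.

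The terms of (1) can be made explicit. By Schwartz's theorem on distributions supported on a submanifold, a form supported on the diagonal is a finite sum

$$\varphi_m(h_1,\dots,h_m)=\sum_\alpha\langle v_\alpha,\;h_1\,\partial^{\alpha_2}h_2\cdots\partial^{\alpha_m}h_m\rangle,\tag{2}$$

with distributions $v_\alpha$ on $Z$. Suppose $m\ge2$ and $\varphi_m\neq0$, and let $r$ be the largest total order of differentiation in (2). Evaluate $\varphi_m$ on exponentials whose frequencies $k_1,\dots,k_m$ have a suitable fixed sum. The result is a polynomial $P$ of degree $r$ in $k=(k_2,\dots,k_m)$. If $\varphi_m$ is Hilbert–Schmidt, then $\sum|P(k)|^2(1+|k|)^{-2sm}$ converges over $\mathbb Z^{d(m-1)}$. This forces $2r-2sm+d(m-1)<0$, that is,

$$m\theta+2r<d.\tag{3}$$

Every degree allowed in (1) occurs, because $\int{:}\omega^m{:}\,dx$ has finite variance when $m\theta<d$. For the free field, (3) leaves only

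$$\Phi(\omega)=c+\langle\omega,f\rangle+\tfrac12\langle{:}\omega^2{:},v\rangle,\qquad v=0\ \text{ if } d\ge4.\tag{4}$$

We pause to relate this to earlier work. The Gibbs–Markov equivalence has been extended to certain discrete systems with constraints [6] and to point processes [7]. The Markov property of the free field is due to Nelson [8]. The closest results we know are those of Dobrushin and Kelbert [9], who described square-integrable local additive functionals of Gaussian fields by chaos expansions. Once $\Phi$ is known to lie in $L^2$, the passage to (1)–(3) is of that classical kind. Our contribution is to deduce positivity, integrability, and the polynomial form from (M) alone. For smooth functionals of smooth fields, the additive form of (M) is studied in [10].

In field theory, singularity with respect to the free field has been proved for particular three-dimensional models [11, 12], and triviality for the exponential interaction [13]. The triviality theorems for $\phi^4$ and Ising models in $d\ge4$ (see [14] and its references) need no absolute continuity, but concern specific interactions. Our results allow any interaction, but do not describe singular fields. The idea of playing many independent small regions against absolute continuity goes back to Kakutani [15].

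## 2. GIBBS–MARKOV EQUIVALENCE IN THE CONTINUUM

One direction is immediate.

**Theorem 1.** Every Gibbs weight is Markovian.

*Proof.* By (G3), the function $S(h)=E\,\Phi(\omega+h)$ equals $c+\sum_m\varphi_m(h,\dots,h)$. If $a$ and $b$ have disjoint supports, then $\varphi_m(a,b,h_3,\dots,h_m)=0$ for all test functions $h_i$, and so $D_aD_bS=0$. Thus $D_aD_b\Phi$ is a finite sum of chaos variables, and all its translates have mean zero. By (G3) it vanishes. ∎

For the converse we cut $Z$ into small cells and extract from $\omega$ independent Gaussian spins, a fixed number in each cell. Given the rest of the field, the spins form a finite Markov system with constraints. Adding a smooth function to $\omega$ moves every spin by a small amount. On the other hand, resampling the spins hardly changes any fixed measurable function. Together these facts force high differences of $\Phi$ to vanish.

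We need three lemmas, which are proved in the appendix.

**Lemma 1.** Let $X_1,\dots,X_N$ be independent variables with values in $(-\infty,\infty]$. Let $S$ be their sum and $S'$ an independent copy of $S$. Let $\varepsilon\le1/6$, and suppose that with probability at least $1-\varepsilon$ both sums are finite and $|S-S'|\le\varepsilon$. Then there are real numbers $c_k$ such that
$$\sum_kE\min(1,|X_k-c_k|^2)\le42\,\varepsilon .$$

**Lemma 2.** Let $x$ be a standard Gaussian vector, and let $y,y_0,\dots,y_n$ be vectors of length at most $\lambda\le1$.

(a) If $0\le g\le1$, then $Eg(x+y)\le e^3Eg(x)+e^{-2/\lambda^2}$.

(b) For bounded $g$, we have $|E\,D_{y_1}\cdots D_{y_n}g(x+y_0)|\le C_n\lambda^n\,(Eg(x)^2)^{1/2}$.

**Lemma 3.** Let $W$ be a subspace of the Cameron–Martin space of a centered Gaussian measure, and let $F$ be a real measurable function. Suppose that $D_{h_1}\cdots D_{h_m}F$ is a.e. equal to a constant $\beta(h_1,\dots,h_m)$ for all $h_i\in W$. Then $\beta$ is a symmetric multilinear form, and it extends to a Hilbert–Schmidt form on the closure of $W$.

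We state the main step in enough generality for later use on $\mathbb R^d$.

**Proposition.** Let $Z$ be the torus or an open subset of $\mathbb R^d$. Let $\mu$ be a centered Gaussian measure on distributions on $Z$ whose Cameron–Martin norm satisfies $\|h\|_H\le C\|h\|_{H^s}$ for all test functions, where $0<s<d/2$. Let $\rho$ be Markovian, let $n\theta\ge d$, and let $h_1,\dots,h_n$ be test functions. Then for almost every $\omega$ with $\rho(\omega)>0$, the weight is positive at all $2^n$ states $\omega+\sum_{l\in A}h_l$, $A\subseteq\{1,\dots,n\}$, and
$$D_{h_1}\cdots D_{h_n}\Phi(\omega)=0 .$$

*Proof.* Let $L$ be a large integer. Constants $C$ may depend on $\mu$, $n$, and the $h_l$, but not on $L$ or on the parameters $\varepsilon,\tau$ introduced below.

*Step 1. Cells.* Take $\chi\in C_c^\infty((-1,1)^d)$ whose integer translates sum to one, and put $\chi_k(x)=\chi(Lx-k)$. Let $\Lambda$ be the set of indices $k$, taken modulo $L$ on the torus, for which some $\chi_kh_l$ is nonzero. Then $|\Lambda|\le CL^d$. Define the *block*
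$$B_k=\{j\in\Lambda:|j-k|_\infty\le1\}\times\{1,\dots,n\}.$$
For $Q\subseteq\Lambda\times\{1,\dots,n\}$ put $h_Q=\sum_{(j,l)\in Q}\chi_jh_l$. Call $Q$ *local* if it lies in a block. The functions $\chi_kh_l$ and $h_{Q\setminus B_k}$ have disjoint supports. By (G1), for almost every $\omega$, all instances of (M) among the finitely many states $\omega+h_Q$ hold at once.

Suppose that $\rho(\omega+h_Q)>0$ for every local $Q$. Then the same is true for every $Q$. For otherwise take a minimal $Q$ of weight zero and an element $(k,l)\in Q$. Put $A=\{(k,l)\}$, $B=Q\setminus B_k\neq\emptyset$, and $R=Q\setminus(A\cup B)$. Then (M) and minimality give
$$\rho(\omega+h_Q)\rho(\omega+h_R)=\rho(\omega+h_{R\cup A})\rho(\omega+h_{R\cup B})>0,$$
a contradiction.

Under the same supposition, order $\Lambda$ and add $h_1$ one piece $\chi_kh_1$ at a time. By (M), the increment $D_{\chi_kh_1}\Phi(\omega+h_Q)$, where $(k,1)\notin Q$, is unchanged when $Q$ is replaced by $Q\cap B_k$. Hence
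$$D_{h_1}\cdots D_{h_n}\Phi(\omega)=\sum_{k\in\Lambda}T_k,\qquad T_k=D_{h_{Q_1}}\cdots D_{h_{Q_n}}\Phi(\omega+h_{Q_0}).\tag{5}$$
Here $Q_0=\{(j,1)\in B_k:j<k\}$ and $Q_1=\{(k,1)\}$, and for $l\ge2$ the set $Q_l$ consists of the elements of $B_k$ with second coordinate $l$. So $T_k$ involves only subsets of $B_k$.

*Step 2. Spins.* The supports of the $\chi_k$ have bounded overlap. For integers $t\ge0$ this gives
$$\Big\|\sum c_{kl}\chi_kh_l\Big\|_{H^t}^2\le C_tL^{2t-d}\sum c_{kl}^2,$$
and interpolation gives the same bound for $t=s$. We can therefore choose $\delta=C_0L^{-\theta/2}$ so that
$$Jc=\delta^{-1}\sum c_{kl}\chi_kh_l$$
is a contraction from Euclidean space into $H$.

Let $\xi=(\xi_{kl})$ be a standard Gaussian vector. The covariance of $J\xi$ is dominated by that of $\mu$. So we may realize the field as
$$\omega=\eta+J\xi,$$
with a Gaussian field $\eta$ independent of $\xi$. Adding $h_Q$ to $\omega$ amounts to adding $\delta1_Q$ to $\xi$.

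For a fixed test function $\psi$, the variance of $\langle J\xi,\psi\rangle$ is $O(\delta^{-2}L^dL^{-2d})=O(L^{-2s})$. Let $\omega'$ be obtained by resampling any prescribed set of spins. Both $\omega$ and $\omega'$ have law $\mu$. Every measurable function can be approximated in $\mu$-probability by Lipschitz functions of finitely many pairings. Consequently, for every real measurable $F$,
$$F(\omega)-F(\omega')\to0\quad\text{in probability as }L\to\infty.\tag{6}$$

*Step 3. A product system.* Split $\Lambda$ into at most $7^d$ classes so that distinct members of a class are at $\ell^\infty$-distance at least 4. Fix a class $I$. Its blocks are disjoint, and changes of spins in different blocks change $\omega$ by functions with disjoint supports.

Let $x_k$ be the vector of spins in $B_k$, and put $x=(x_k)_{k\in I}$. Let $\mathcal G$ be generated by $\eta$ and the spins outside these blocks. Given $\mathcal G$, the weight $\rho(\omega)$ is a function $P(x)$.

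Let $x'$ be an independent copy of $x$, and let $\omega'$ be the corresponding field. For $A\subseteq I$, let $x^A$ be $x$ with the blocks in $A$ taken from $x'$. The law of $(\omega,x'-x)$ is absolutely continuous with respect to the product of $\mu$ and Lebesgue measure. So (M) and Fubini's theorem give, almost surely,
$$P(x)P(x^{A\cup B})=P(x^A)P(x^B)\qquad\text{for disjoint }A,B\subseteq I.$$
If $P$ is not a.e. zero, fix a typical $x$ with $P(x)>0$. Induction gives
$$P(x')=P(x)\prod_{k\in I}\frac{P(x^{\{k\}})}{P(x)}$$
for almost every $x'$. Thus, given $\mathcal G$, either the weight vanishes a.e., or
$$\Phi(\omega)=\sum_{k\in I}X_k(x_k)\quad\text{a.e.},\tag{7}$$
where the $X_k$ take values in $(-\infty,\infty]$.

Fix $0<\varepsilon\le1/6$. Let $p$ be the conditional probability, given $\mathcal G$, that $\rho(\omega)>0$. Let $w$ be the conditional probability that $\Phi(\omega)$ and $\Phi(\omega')$ are finite and differ by more than $\varepsilon$. Applying (6) to the indicator of $\{\rho>0\}$, and to $\Phi$ redefined as zero off that set, we find that $Ep(1-p)\to0$ and $Ew\to0$.

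Call the conditioning *good* if $p^2-w\ge1-\varepsilon$. If it is not good, then $p<1-\varepsilon/4$ or $w>\varepsilon/2$. Therefore
$$\Pr(\rho(\omega)>0,\ \text{conditioning not good})\le\frac4\varepsilon Ep(1-p)+\frac2\varepsilon Ew\to0.\tag{8}$$

*Step 4. The estimate.* Fix a good conditioning. Lemma 1 applies to (7). Subtract the resulting constants from the $X_k$, which affects no differences. Put $Y_k=X_k$ where $|X_k|\le1$, and $Y_k=0$ elsewhere. Then
$$\sum_{k\in I}\Pr(|X_k|>1)+\sum_{k\in I}EY_k^2\le42\,\varepsilon.\tag{9}$$

Each block has a bounded number of subsets $Q$, and each shift $\delta1_Q$ has length at most $\lambda=C\delta$. Since $\theta>0$, we have $|\Lambda|e^{-2/\lambda^2}\to0$. By Lemma 2(a) and (9), outside an event of probability $C\varepsilon+o(1)$,
$$|X_k(x_k+\delta1_Q)|\le1\qquad\text{for all }k\in I,\ Q\subseteq B_k.\tag{10}$$
Here and below, $o(1)$ is uniform over good conditionings. Identity (7) holds almost surely at these finitely many translates. So when (10) holds, all the corresponding states have positive weight, and $T_k$ equals
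$$\tilde T_k=D_{\delta1_{Q_1}}\cdots D_{\delta1_{Q_n}}Y_k(x_k+\delta1_{Q_0}).$$

The variables $\tilde T_k$, $k\in I$, are independent. Lemma 2(a), applied to $Y_k^2$, gives
$$\sum_k\operatorname{Var}\tilde T_k\le C\varepsilon+o(1).$$
Lemma 2(b) and the Cauchy–Schwarz inequality give
$$\Big(\sum_kE\tilde T_k\Big)^2\le C\delta^{2n}|\Lambda|\sum_kEY_k^2\le CL^{d-n\theta}\varepsilon\le C\varepsilon .$$
This is where $n\theta\ge d$ is used. By Chebyshev's inequality, $|\sum_k\tilde T_k|>\tau$ has probability at most $\tau^{-2}(C\varepsilon+o(1))$.

Now combine these bounds with (8), sum over the classes, and apply Step 1. Consider the event that $\rho(\omega)>0$ and that either one of the $2^n$ states has weight zero, or $|D_{h_1}\cdots D_{h_n}\Phi(\omega)|>7^d\tau$. Its probability is at most $C\varepsilon(1+\tau^{-2})+o(1)$. But this probability depends on neither $L$ nor $\varepsilon$. Let $L\to\infty$, then $\varepsilon\to0$, and finally $\tau\to0$. ∎

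We can now prove the converse of Theorem 1.

**Theorem 2.** Let $\mu$ have covariance $(1-\Delta)^{-s}$ on the torus, with $0<s<d/2$. A Markovian weight that is not a.e. zero is a.e. positive, and it is a Gibbs weight.

*Proof.* The Proposition, applied to $h$ and to $-h$, shows that $\{\rho>0\}$ is invariant up to null sets under each test function $h$. By (G2) it has measure one. The Proposition then shows that all $n$-fold differences of $\Phi$ along test functions vanish, where $n=\lceil d/\theta\rceil$.

Suppose all $(m+1)$-fold differences of a function $F$ vanish, with $m\ge1$. By (G2) its $m$-fold differences are constants $\beta(h_1,\dots,h_m)$, and by Lemma 3 the form $\beta$ is Hilbert–Schmidt. All $m$-fold differences of $F-\langle\beta/m!,{:}\omega^{\otimes m}{:}\rangle$ then vanish. Descending from $m=n-1$ to a constant, we obtain an expansion (1) of $\Phi$.

It remains to locate the supports. By (M), the polynomial $S(h)=E\,\Phi(\omega+h)$ satisfies $D_aD_bS=0$ whenever $a$ and $b$ have disjoint supports. Scale $a$, $b$, and $h$ separately, compare coefficients, and polarize. This gives $\varphi_m(a,b,h_3,\dots,h_m)=0$ for $m\ge2$. Hence $\varphi_m$ is supported on $\{x_1=x_2\}$, and by symmetry on the diagonal. ∎

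In particular, a rough Gaussian field admits no nontrivial Markovian constraint of positive probability. Roughness cannot be dropped from the theorem. For $d=s=1$ the field is continuous, and the indicator of $\{\omega>0\text{ everywhere}\}$ is a Markovian weight with zeros. For $d=2$ and $s=1$ there are Markovian potentials of every degree, as well as nonpolynomial ones [13, 16].

## 3. MARKOV FIELDS AND THEIR LIMITS

In this section $s$ is an integer. Then $\mu$ is itself a Markov field. To see this, let $H_0(U)$ consist of the elements of $H$ that vanish on $U$. When $H$ is identified with the first chaos, $\mathcal F(U)$ is generated by $H_0(U)^\perp$. If $U\cup V=Z$, an element of $H_0(U\cap V)$ splits into two parts supported on the disjoint closed sets $U^c$ and $V^c$. The parts are orthogonal because the norm is local. Hence
$$H_0(U\cap V)=H_0(U)\oplus H_0(V),$$
which is the required conditional independence.

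**Theorem 3.** Let $s<d/2$ be a positive integer, and let $\nu$ be a Markov field on the torus. Write $\nu=\rho\mu+\nu_{\rm sing}$, with $\nu_{\rm sing}$ singular to $\mu$. Then $\rho$ is zero or a Gibbs weight. Conversely, every Gibbs weight of integral one defines a Markov field.

In particular, for $d\ge3$, every Markov field on the torus that is absolutely continuous with respect to the free field is Gaussian.

*Proof.* Let $U,V$ cover $Z$. By a partition of unity, $\omega$ is determined by its restrictions to $U$ and $V$. Each of $\mu$ and $\nu$ disintegrates into three factors: the law on $U\cap V$, and the conditional laws on $U$ and on $V$ given the state on $U\cap V$.

Take the Lebesgue decomposition of each factor of $\nu$ with respect to the corresponding factor of $\mu$. Jointly measurable versions exist because the $\sigma$-fields are countably generated. A product that contains a singular factor is singular. Therefore
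$$\rho=\rho_1\rho_2,\qquad\rho_1\ \text{is }\mathcal F(U)\text{-measurable},\quad\rho_2\ \text{is }\mathcal F(V)\text{-measurable}.\tag{11}$$
Taking $U=Z\setminus\operatorname{supp}b$ and $V=Z\setminus\operatorname{supp}a$ gives (M), and Theorem 2 applies.

Conversely, let $\chi,1-\chi$ be a partition of unity subordinate to $U,V$. Split each $\varphi_m$ in (1) as $\chi(x_1)\varphi_m+(1-\chi(x_1))\varphi_m$. The two pieces are Hilbert–Schmidt and have compact supports in $U^m$ and $V^m$, respectively. So $e^{-\Phi}$ has the form (11), and multiplication by such a density preserves the conditional independence.

For the free field, $\Phi$ has the form (4). In an orthonormal basis that diagonalizes $\varphi_2$, it is a constant plus $\sum_i(\lambda_i(g_i^2-1)+b_ig_i)$, with independent standard Gaussians $g_i$. Under $e^{-\Phi}\mu$, each finite family of the $g_i$ has a density proportional to the exponential of a quadratic. Hence this measure is Gaussian. ∎

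Continuum fields are usually constructed as limits of models with a cutoff, much as constrained systems are obtained in [2] as limits of Gibbs systems. Say that a measure is *Markov at range* $r$ if the conditional independence holds whenever $\operatorname{dist}(U^c,V^c)>r$. An example is any probability measure proportional to
$$\exp\Big(-\int_ZW(x,\omega)\,dx\Big)\,\mu(d\omega),$$
where $W(x,\cdot)$ depends only on the state in the open ball of radius $r/2$ about $x$. Indeed, each such ball lies in $U$ or in $V$, so (11) holds. The interaction $W$ may be nonpolynomial, may involve derivatives and counterterms, and may take the value $+\infty$.

Conditional independence does not in general survive weak limits. We show that it does here, if the densities are uniformly integrable. We use one more standard fact, also proved in the appendix.

**Lemma 4.** If two open subsets of the torus have disjoint closures, then the joint law under $\mu$ of the two restrictions of $\omega$ is equivalent to the product of their laws.

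**Theorem 4.** Let $s<d/2$ be a positive integer. Let $\nu_j=\rho_j\mu$ be probability measures on states on the torus that are Markov at ranges $r_j\to0$, and suppose that the $\rho_j$ are uniformly integrable. If $\nu_j\to\nu$ in finite-dimensional distributions, then $\nu$ has a Gibbs density with respect to $\mu$.

In particular, for the free field in $d\ge3$, a sequence of such models with ranges tending to zero can have a non-Gaussian limit only if $\int\rho_j\log\rho_j\,d\mu\to\infty$.

*Proof.* By the Dunford–Pettis theorem, $\nu=\rho\mu$ and $\rho_j\to\rho$ weakly in $L^1(\mu)$. By Theorem 2 it suffices to verify (M). Fix nonzero $a,b$ with disjoint supports, and put
$$u(x)=\frac{\operatorname{dist}(x,\operatorname{supp}a)}{\operatorname{dist}(\operatorname{supp}b,\operatorname{supp}a)},\qquad U_t=\{u<t\},\quad V_t=\{u>t\}.$$
Write $\rho_j^U=E_\mu[\rho_j\mid\mathcal F(U)]$.

Fix $\tau>0$. Each $\rho_j$ is within $\tau$ in $L^1$ of a function bounded by a constant $K$ independent of $j$. The conditional expectations of this bounded function on $\mathcal F(U_{i/M})$, $0\le i\le M$, have orthogonal increments whose squared $L^2$ norms sum to at most $K^2$. The same holds for $\mathcal F(V_{i/M})$. If $M\ge2K^2/\tau^2$, then at some step both increments have norm at most $\tau$. Passing to a subsequence, we may assume that it is the same step $t<t'$ for all $j$.

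Choose $t<q<q'<t'$, and put
$$U=U_{q'},\quad V=V_q,\quad R=U\cap V,\quad F_j=\rho_j^{U_t},\quad G_j=\rho_j^{V_{t'}}.$$
Since conditional expectation is a contraction,
$$\|\rho_j^U-F_j\|_1\le3\tau,\qquad\|\rho_j^V-G_j\|_1\le3\tau.$$
The sets $U_t$, $R$, $V_{t'}$ have pairwise disjoint closures. By Lemma 4, the function $\sigma_j=E_\mu[G_j\mid\mathcal F(R)]$ is a.e. positive.

For large $j$, the Markov property gives $\rho_j=\rho_j^U\kappa$, where $\kappa=\rho_j^V/\rho_j^R$ (put $\kappa=1$ where $\rho_j^R=0$). Let $\kappa'=G_j/\sigma_j$. Both $\kappa$ and $\kappa'$ are $\mathcal F(V)$-measurable and have conditional mean one given $\mathcal F(R)$. Using the Markov property of $\mu$, we get
$$
\begin{aligned}
\|\rho_j-F_jG_j/\sigma_j\|_1&\le\|\rho_j^U-F_j\|_1+\|\rho_j^R(\kappa-\kappa')\|_1\\
&\le\|\rho_j^U-F_j\|_1+\|\rho_j^V-G_j\|_1+\|\sigma_j-\rho_j^R\|_1\le9\tau .
\end{aligned}\tag{12}
$$

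We now pass to the limit in (12). The sequences $F_j$ and $G_j$ are uniformly integrable and converge weakly, say to $F$ and $G$. By Lemma 4,
$$\sigma_j(z)=\int k(z,y)G_j(y)\,\mu(dy),$$
where $k>0$ is a joint density. If $k$ is truncated at a fixed height, these integrals converge boundedly for every $z$. By uniform integrability, the $L^1$ error of truncation is small uniformly in $j$. Hence $\sigma_j$ converges in $L^1$ to $\sigma=E_\mu[G\mid\mathcal F(R)]>0$.

Let $k'$ be the joint density given by Lemma 4 for $U_t$ and $V_{t'}$. Under the product law, $F_jG_j\to FG$ weakly, since these products are uniformly integrable and their integrals over rectangles converge. The same convergence therefore holds under $\mu$ on every measurable set where $k'$ is bounded.

By Egorov's theorem, along a subsequence there are such sets, of measure arbitrarily close to one, on which $1/\sigma$ is bounded and $1/\sigma_j\to1/\sigma$ uniformly. Weak lower semicontinuity of the norm on these sets gives
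$$\|\rho-FG/\sigma\|_1\le9\tau.$$
The factor $F$ is unaffected by adding $b$, and $G/\sigma$ is unaffected by adding $a$. So $FG/\sigma$ satisfies (M) for this pair. Letting $\tau\to0$ and using (G1), we obtain (M) for $\rho$.

For the last assertion, a subsequence of bounded entropy is uniformly integrable, so its limit is Gaussian by (4) and Theorem 3. ∎

On $\mathbb R^d$ the appropriate hypothesis is absolute continuity on bounded sets. We conclude that the field is a Gibbs state for a quadratic action.

**Theorem 5.** Let $d\ge3$, and let $\mu$ be the free field with covariance $(1-\Delta)^{-1}$ on $\mathbb R^d$. Let $\nu$ be a Markov field on $\mathbb R^d$ that is absolutely continuous with respect to $\mu$ on $\mathcal F(U)$ for every bounded open $U$. Then there are distributions $f$ and $v$, with $v=0$ if $d\ge4$, such that for every test function $a$ the law of $\omega-a$ under $\nu$ has density
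$$\exp\big(-\langle\omega,Ka\rangle-\tfrac12\langle a,Ka\rangle-\langle f,a\rangle\big),\qquad K=1-\Delta+v,$$
with respect to $\nu$. If $\nu$ is translation invariant, then $f$ and $v$ are constants.

*Proof.* For a ball $U$, let $\rho_U$ be the density of $\nu$ on $\mathcal F(U)$, and let $\Phi_U$ be its potential. Suppose that $\operatorname{supp}a\subset V\subseteq U$, with $V$ open. Under both measures, $\mathcal F(V)$ and $\mathcal F(U\setminus\operatorname{supp}a)$ are conditionally independent given $\mathcal F(V\setminus\operatorname{supp}a)$. As in (11), $\rho_U$ is the product of an $\mathcal F(V)$-measurable factor and a factor unaffected by adding $a$. In particular, $\rho_U$ is Markovian on $U$.

By the Proposition, translations by test functions in $U$ preserve the $\nu$-null sets of $\mathcal F(U)$. Since $U$ can be enlarged, $\{\rho_U>0\}$ is invariant under all test functions on $\mathbb R^d$. By (G2), $\rho_U>0$ a.e.

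The factorization now shows that $\Gamma_a=D_a\Phi_U$ is $\mathcal F(V)$-measurable for every neighborhood $V$ of $\operatorname{supp}a$. By the Cameron–Martin formula, the law of $\omega-a$ has density
$$\exp\big(-\langle\omega,(1-\Delta)a\rangle-\tfrac12\|a\|_H^2-\Gamma_a\big)\tag{13}$$
with respect to $\nu$ on $\mathcal F(U)$. This expression depends only on the state near $\operatorname{supp}a$. So it is independent of $U$, and it is the density on the whole $\sigma$-field.

Since $3(d-2)\ge d$, the Proposition gives $D_hD_{h'}\Gamma_a=0$ for all test functions $h,h'$. By (G2), $\beta(a,h)=D_h\Gamma_a$ is a constant. It vanishes when the supports are disjoint. By Lemma 3, $\beta$ is symmetric and Hilbert–Schmidt on the test functions of each ball.

For a cutoff $\chi$ supported in a small cube, we may regard $\beta(\chi\,\cdot,\chi\,\cdot)$ as a Hilbert–Schmidt form on $H^1$ of the torus, supported on the diagonal. By (2), (3), and a partition of unity, $\beta(a,h)=\langle v,ah\rangle$ for a distribution $v$, which vanishes if $d\ge4$. Moreover $va$ is a compactly supported element of $H^{-1}$, so $\langle\omega,va\rangle$ is defined almost everywhere.

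By (G2), $\Gamma_a-\langle\omega,va\rangle$ is a constant. Write it as $\frac12\beta(a,a)+\langle f,a\rangle$. The identity $\Gamma_{a+h}(\omega)=\Gamma_a(\omega+h)+\Gamma_h(\omega)$ shows that $f$ is additive, and (G1) shows that it is continuous. Substitution in (13) gives the stated density. Finally, $\nu$ determines $f$ and $v$, so they inherit translation invariance from it. ∎

## 4. SUGGESTIONS FOR FURTHER WORK

The first case left open is $\theta=0$, which contains the planar free field. There the shift $\delta$ does not tend to zero, and Step 4 of the Proposition fails. Is a nonzero Markovian weight still positive? Is its potential a limit in probability of local Wick polynomials? An affirmative answer would characterize the limits of $P(\phi)_2$ potentials with variable coefficients by the Markov property alone.

Theorem 3 gives no description of the singular part of a Markov field, and the $\phi^4$ measure in three dimensions is singular [11]. Theorem 4 suggests sorting such fields by the rate at which the entropy of their approximations diverges. Does a bound on that rate restrict the interaction to a finite list of terms, as (3) does when the entropy is bounded?

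Finally, we used the Gaussian reference to obtain independent spins and to control small shifts of them. For which non-Gaussian reference fields is every nonzero Markovian weight automatically positive? For such fields the forbidden states responsible for the examples in [2] could not occur.

## APPENDIX

*Proof of Lemma 1.* Put $f_k(t)=E[e^{itX_k};X_k<\infty]$. For $0\le t\le1$,
$$\prod_k|f_k(t)|^2=E[\cos t(S-S');\ S,S'<\infty]\ge1-3\varepsilon.$$
Hence $\sum_k(1-|f_k(t)|^2)\le-\log(1-3\varepsilon)\le6\varepsilon$. Integrate over $t$, and use the inequality $1-(\sin u)/u\ge\frac17\min(1,u^2)$. With independent copies $X_k'$, this gives
$$\sum_kE\min(1,|X_k-X_k'|^2)\le42\,\varepsilon,$$
where the minimum is read as 1 if either variable is infinite. Each $X_k'$ is finite with positive probability. Take for $c_k$ a finite value of $X'_k$ at which the conditional expectation of the $k$th term does not exceed its mean. ∎

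*Proof of Lemma 2.* We have $Eg(x+y)=E[g(x)\ell_y(x)]$, where $\ell_y(x)=e^{y\cdot x-|y|^2/2}$. For (a), split according to whether $\ell_y\le e^3$, and note that
$$E[\ell_y;\ \ell_y>e^3]=\Pr(y\cdot x+|y|^2/2>3)\le\Pr(y\cdot x>2)\le e^{-2/\lambda^2}.$$
For (b), the $n$th derivatives of $y\mapsto\ell_y$ in unit directions are bounded in $L^2$ for $|y|\le n+1$. Write the $n$-fold difference as an integral of such derivatives, and apply the Cauchy–Schwarz inequality. ∎

*Proof of Lemma 3.* Fix orthonormal $e_1,\dots,e_p\in W$. Write $\omega=\sum g_ie_i+\omega^\perp$, where the $g_i$ are independent standard Gaussians, independent of $\omega^\perp$.

Suppose that all $(q+1)$-fold differences of some function along the span of the $e_i$ vanish. Its $q$-fold differences are then invariant under these shifts, so they are functions of $\omega^\perp$. They are symmetric in the directions. They are additive in each direction, because $D_{h+h'}=D_h+D_{h'}+D_hD_{h'}$, and they are continuous in probability by (G1). Hence they are multilinear. Subtracting the corresponding homogeneous polynomial in $g$ lowers $q$ by one.

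It follows that $\beta$ is multilinear, and that given $\omega^\perp$ the function $F$ is a polynomial in $g$ of degree at most $m$. Its part of degree $m$ is
$$\frac1{m!}\sum\beta(e_{i_1},\dots,e_{i_m})\,g_{i_1}\cdots g_{i_m}.$$
By orthogonality of the Hermite polynomials, the conditional variance of $F$ is at least
$$\sigma^2=\frac1{m!}\sum\beta(e_{i_1},\dots,e_{i_m})^2 .$$

Resample $g$ to obtain $\omega'$, and put $Q=F(\omega)-F(\omega')$. Gaussian polynomials of degree at most $m$ satisfy $\|Q\|_4\le3^{m/2}\|Q\|_2$ [4]. The Paley–Zygmund inequality, applied given $\omega^\perp$, therefore yields
$$\tfrac9{16}\,9^{-m}\le\Pr(|Q|\ge\sigma/2)\le2\Pr(|F|\ge\sigma/4).$$
Since $F$ is finite a.e., this bounds $\sigma$ independently of the orthonormal family. ∎

*Proof of Lemma 4.* The kernel of $(1-\Delta)^{-s}$ is smooth off the diagonal. So the covariance form between the Gaussian spaces of the two sets is Hilbert–Schmidt. Its singular values $\gamma_i$ are less than one, since no nonzero element of $H^{-s}$ is supported in both closures. In the corresponding bases, the joint law is a product of bivariate normal laws with correlations $\gamma_i$, together with independent coordinates. As $\sum\gamma_i^2<\infty$, Kakutani's theorem [15] gives the equivalence. ∎
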